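# Tight Gaussian Variational Bounds Force Uncertainty Collapse in Hierarchical Bayesian Meta Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Bayesian meta learning fits a prior over network weights to a stream of tasks and adapts to each task with a Gaussian variational posterior. With unlimited tasks and a large network, one expects the variational bound to become tight and the uncertainty to become correct. We prove that in classification, tightness destroys the uncertainty. Let each task have $n$ examples, let the network have $d$ weights, and let $\Gamma$ be the excess of the variational objective over the entropy of the labels. For every architecture, and every task distribution with a common input law, a mean-field learner with $(\Gamma+1)\log(2d)=o(n)$ has vanishing predictive variance at a fresh input. If the training loss is $o(n)$, then $\Gamma=o(n)$ suffices, for every covariance structure and every prior. Polynomial-size ReLU networks reach $\Gamma=O(\log n)$ on efficiently samplable tasks, so the collapse occurs at the global optimum. On Gaussian half-space tasks, every near-optimal learner becomes fully confident while erring at least a quarter of the time.

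## 1. Introduction

Few-shot learning leaves a learner uncertain about its task, and a Bayesian treatment promises to measure that uncertainty. Kim and Hospedales [1] give such a treatment for all the weights of an arbitrary backbone. They learn a shared prior from infinitely many episodes and fit a diagonal Gaussian posterior to each episode by maximizing the evidence lower bound (ELBO). Calibration is one of their main motivations, and they support it experimentally.

Their setting removes the usual explanations for poor variational uncertainty. The prior is learned, the supply of tasks is unlimited, and the backbone can be enlarged at will. A deep network can also turn independent weights into complicated distributions over functions [4, 5]. It is natural to hope that a large enough model, trained to optimality, behaves like the exact Bayesian learner.

We show that it does so in its objective value and fails to do so in its uncertainty. The obstruction comes from the Gaussian form of the posterior and the finiteness of the label set, so no backbone removes it.

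Our contributions are: (i) an architecture-independent theorem that a tight Gaussian variational bound forces the predictive variance to zero; (ii) a construction showing that the optimum of the objective of [1] is this tight in polynomial-size networks; (iii) a simple task family on which every near-optimal Gaussian learner is miscalibrated by a constant.

## 2. Problem Setup

Fix the number of classes $K$. A task is a random conditional law of $y\in[K]$ given $x$. Inputs have a common law, independent of the task. An episode $D=(X,Y)$ consists of $n$ examples, i.i.d. given the task, and $x^*$ denotes a fresh input. Logarithms are natural.

A *learner* consists of a measurable likelihood $p(y|x,\theta)>0$ with $\theta\in\mathbb R^d$, a prior $\pi$, and a rule $D\mapsto q_D$ that ignores the order of the examples. It is *Gaussian* if every $q_D$ is Gaussian. It is *mean-field* if $\pi$ and every $q_D$ are nondegenerate Gaussians with diagonal covariance. Its training loss, objective and gap are

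$$L=\mathbb E\,\mathbb E_{q_D}[-\log p(Y|X,\theta)],\qquad J=L+\mathbb E\,\mathrm{KL}(q_D\|\pi),\qquad \Gamma=J-H(Y|X).$$

The gap is the KL divergence of the joint law of $(D,\theta)$, with $\theta\sim q_D$, from their joint law under the generative model. It is nonnegative, and it vanishes for exact inference in the true model. The *epistemic variance* is

$$\mathcal V=\mathbb E\sum_y \mathrm{Var}_{\theta\sim q_D}\,p(y|x^*,\theta).$$

**The Normal-Inverse-Wishart objective.** In [1], the shared variable has variational parameters $(m_0,V_0,l_0,n_0)$. By the closed form in their Appendix B.2, their objective (9) equals $J$ with $\pi=\mathcal N(m_0,V_0/n_0)$, plus

$$\tfrac12\big(d/l_0+d\log(n_0/2)-\psi_d(n_0/2)\big),$$

where $\psi_d$ is the multivariate digamma function. This term is nonnegative and vanishes as $l_0,n_0\to\infty$ with $V_0/n_0$ fixed. With diagonal posteriors, their optimal value is therefore the infimum of $J$ over mean-field learners, and their near-minimizers are near-minimizers of $J$.

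## 3. Main Approach

**Replicas.** Draw four weight vectors from a Gaussian $q_D$. Their joint law is preserved by every orthogonal $4\times4$ matrix that fixes the all-ones vector, whatever the mean and covariance of $q_D$. The rotated replicas thus carry exactly the same information about $D$ as the original ones.

**Tightness as optimality.** When $\Gamma$ is small, the episode nearly maximizes an entropy functional whose linear term involves the product $\prod_a p(y|x,\theta_a)$. This holds for the original and the rotated replicas at once. By redrawing a small block of examples, we show that the two products agree at a fresh input. The difficulty is that one entropy in the functional can drop at first order under a perturbation that has a short description. For mean-field learners, a coupling shows that no short message predicts the perturbation we use.

**Rigidity.** If the product is exactly invariant, then $\theta\mapsto p(y|x,\theta)$ is the exponential of a quadratic. Finitely many such functions can sum to one only if all are constant. We prove a stable version of this fact, uniform in the dimension.

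### 3.1 Interpretation

A learner with $\mathcal V\to0$ predicts as a single network does, so averaging over posterior samples has no effect. The variances of its weights need not be small.

Both structural assumptions are needed. Exact, non-Gaussian inference has $\Gamma=0$ and can have $\mathcal V$ bounded below (Section 6). With real-valued labels, conjugate Gaussian regression is tight and retains its uncertainty.

## 4. Theoretical Analysis

All limits are as $n\to\infty$. Everything except $K$ may depend on $n$, including the task distribution, so tasks may remain far from determined by their $n$ examples. Proofs are in the Appendix.

**Theorem 4.1 (Tightness forces collapse).** *A sequence of Gaussian learners has $\mathcal V\to0$ under either of the following conditions.*

*(a) The learners are mean-field and $(\Gamma+1)\log(2d)=o(n)$.*

*(b) $\Gamma+L=o(n)$, with arbitrary covariances, priors and dimensions.*

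Part (a) allows any amount of label noise. Neither part assumes smoothness or any other structure of the likelihood.

The next theorem shows that the hypothesis is met at the optimum. A *reference model of size $s$* is a ReLU network $T(\omega,x)$ with at most $s$ units, inputs included, that outputs $K$ logits. The seed $\omega$ is a uniform bit string. The evidence of the model is $P_T(Y|X)=\mathbb E_\omega\prod_i\mathrm{softmax}(T(\omega,x_i))_{y_i}$.

**Theorem 4.2 (Tightness is attainable).** *Let $n\ge2$ and $\mathbb E|x|<\infty$, and let $T$ have size $s$. Every fully connected ReLU softmax network whose width and depth exceed a fixed polynomial in $n$ and $s$ admits a mean-field learner with*

$$J\le \mathbb E[-\log P_T(Y|X)]+2\log n+C_K .$$

Call a sequence of task distributions *efficiently samplable* if $\mathbb E|x|<\infty$ and some reference model of size $\mathrm{poly}(n)$ has $\mathbb E[-\log P_T(Y|X)]\le H(Y|X)+O(\log n)$. The two theorems immediately give the following.

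**Corollary 4.3 (Collapse at the optimum).** *For efficiently samplable tasks and every sufficiently large polynomial-size architecture as above, the optimal mean-field gap is $O(\log n)$. Every mean-field learner within $o(n/\log n)$ of the optimum has $\mathcal V\to0$.*

## 5. Related Work

Variational posteriors with meta-learned priors appear in [1–3]. Farquhar et al. [4] argue that depth makes the mean-field restriction mild. Foong et al. [5] prove limitations for one hidden layer and a universality result for deeper networks. They also observe experimentally that ELBO training does not find the good deep solutions. Coker et al. [6] prove that wide mean-field networks with a fixed prior and odd activations revert to that prior. Recent analyses of structured covariances treat Gaussian targets or linear regression [7–9]. These results concern representational power or particular model classes. Theorem 4.1 constrains every tight solution in every architecture, including those with learned priors.

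Theorem 4.2 adapts known ideas: random codebooks simulate a posterior with logarithmic overhead [10, 11], and hashing tightens variational bounds [12]. Shaw et al. [13] obtain asymptotically optimal variational codes for Transformers using Gaussian mixtures.

The proof of Theorem 4.1 borrows paired samples from [14], the pinning argument from [15], and transport from [16]. Its coupling is motivated by reverse hypercontractivity [17]. Characterizing Gaussians by rotations of independent copies goes back to Kac [18] and is used to test bosonic states in [19].

## 6. Evaluation

We evaluate the optimum analytically on *half-space tasks*. Let $w$ and $x$ be standard Gaussian in $\mathbb R^{2n}$. Let $y=\mathrm{sign}(w\cdot x)$, flipped independently with a fixed probability $\rho\in[0,1/2)$. The true model is a linear classifier with a Gaussian prior.

**Theorem 6.1 (Miscalibration).**

*(i) Half-space tasks are efficiently samplable, so Corollary 4.3 applies. The exact posterior of the true model has $\mathcal V\ge(1-2\rho)^2/4$.*

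*(ii) Let $\rho=0$. For every sequence of Gaussian learners with $\Gamma=o(n)$, the predictive distribution $\hat p=\mathbb E_{q_D}p(\cdot|x^*,\theta)$ satisfies $\mathbb E\max_y\hat p(y)\to1$, while its error rate is at least $1/4$. The expected test log-loss of a sampled network tends to infinity.*

In (ii), the expected calibration error is at least $1/4-o(1)$ for any binning, whereas that of exact Bayes is zero.

Part (ii) also bears on Theorem 4.1 of [1]. That result is deduced from the claim that the expected test log-loss of a sampled network is at most $2J/n$. Here $2J/n\le2\log2+o(1)$, so the claim fails. Its derivation applies a PAC-Bayes inequality for bounded losses to the unbounded log-loss.

## 7. Conclusion

In classification, a mean-field learner cannot both approach the ideal ELBO and retain epistemic variance, and a large enough backbone makes the optimum approach the ideal ELBO.

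The result has limits. It gives no rate, and it concerns near-optimal solutions rather than what stochastic gradient descent finds. It covers the per-example likelihood used in the theory of [1], and does not cover the support-conditioned heads of their experiments. Full covariance combined with a training loss of order $n$ remains open.

# Appendix

**Contents.** A. Proof of the Collapse Theorem. B. Proofs for Attainability and Half-Spaces.

## A. Proof of the Collapse Theorem

### A.1 Paired samples and replicas

Draw $2n$ independent inputs $\tilde X=(x_i^0,x_i^1)_{i\le n}$ and fair bits $s_i$. The episode uses $x_i=x_i^{s_i}$. The unused inputs $x_i'=x_i^{1-s_i}$ are fresh test points. Put $\xi_i=(s_i,y_i)\in\mathcal A=\{0,1\}\times[K]$.

Throughout Appendix A, **entropies and mutual informations involving $\xi$, the weights or auxiliary variables are conditional on $\tilde X$**. Thus $H(\xi)=n\log2+H(Y|X)$. Constants $C,c>0$ depend only on $K$. Note that $L\le J\le n\log K+o(n)$.

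Let $p_\theta(\xi)=\prod_i\frac12p(y_i|x_i^{s_i},\theta)$, a product law on $\mathcal A^n$. For $\theta\sim q_D$ we have $\mathbb E\,\mathrm{KL}(q_D\|\pi)\ge I(\xi;\theta)$. Hence

$$\mathbb E[-\log p_\theta(\xi)]=n\log2+L\le H(\xi|\theta)+\Gamma.\tag{1}$$

Draw $Z=(\theta_1,\dots,\theta_4)\sim q_D^{\otimes4}$. The triples $(x_i^0,x_i^1,\xi_i)$ are exchangeable jointly with $Z$. Let $\mathbb G\cong O(3)$ be the group of orthogonal $4\times4$ matrices fixing $\mathbf 1$, acting on the replica index. For $O\in\mathbb G$, the triples $(\tilde X,\xi,Z)$ and $(\tilde X,\xi,OZ)$ have the same law.

Fix a reflection $O\in\mathbb G$. For $\alpha=(s,y)\in\mathcal A$, define

$$F_y(x,Z)=\prod_{a=1}^4p(y|x,\theta_a),\qquad A_i(\alpha)=\log F_y(x_i^s,Z),\qquad B_i(\alpha)=\log F_y(x_i^s,OZ).$$

Both $-A_i(\xi_i)$ and $-B_i(\xi_i)$ have mean $4L/n$. Sections A.2–A.5 prove that, for every $y$,

$$F_y(x^*,Z)-F_y(x^*,OZ)\to0\quad\text{in probability}.\tag{2}$$

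### A.2 Redrawing a block of examples

For any $\mathcal A^n$-valued $\zeta$ jointly distributed with $(\tilde X,Z)$, set

$$\Phi(\zeta)=H(\zeta|Z)+3H(\zeta)+\mathbb E\sum_iA_i(\zeta_i).$$

**Lemma A.1.** $\Phi(\zeta)\le\Phi(\xi)+4\Gamma$.

*Proof.* Let $\mathrm{TC}$ denote the total correlation of the four replicas, that is, the expected divergence of their conditional joint law from the product of its marginals. Gibbs' inequality $\mathbb E\log p_{\theta_a}(\zeta)\le-H(\zeta|\theta_a)$ gives

$$\Phi(\zeta)-4n\log2\le\sum_aI(\zeta;\theta_a)-I(\zeta;Z)=\mathrm{TC}(Z|\tilde X)-\mathrm{TC}(Z|\tilde X,\zeta).$$

The subtracted term is nonnegative. For $\zeta=\xi$ it vanishes, and by (1) the inequality then loses at most $4\Gamma$. ∎

**Choice of the block.** By exchangeability, $h_j=H(\xi_j|Z,\xi_{>j})\in[0,\log2K]$ is nondecreasing in $j$. Put $m_l=\lceil\Gamma+1\rceil R^l$. Let the integer $R$ tend to infinity so slowly that $m_{2R}=o(n)$, and in case (a) that $m_{2R}\log(2d)=o(n)$. Some odd $l<2R$ has $h_{m_{l+1}}-h_{m_{l-1}}\le\log(2K)/R$. With $m=m_l$ and $M=m_{l+1}$,

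$$\Gamma=o(m),\qquad m=o(M),\qquad mh_M-\sum_{j\le m}h_j=o(m).\tag{3}$$

Let $\mathcal G=\sigma(\tilde X,Z,\xi_{>M})$. For $i\le M$, let $\nu_i$ be the conditional law of $\xi_i$ given $\mathcal G$. It is unchanged when $Z$ is replaced by $OZ$, because this replacement preserves both $\mathcal G$ and the joint law.

Let $\nu_1',\dots,\nu_m'$ be $\mathcal G$-measurable laws on $\mathcal A$ with $\mathbb E\langle\nu_i',|A_i|\rangle<\infty$. Form $\xi^\circ$ and $\xi'$ from $\xi$ by redrawing each coordinate $i\le m$ from $\nu_i$ and from $\nu_i'$ respectively. All draws are independent given $(\tilde X,Z,\xi)$. Put $\mathcal F_i=\sigma(\tilde X,\xi'_{<i},\xi^\circ_{>i})$. Write $S(\nu)=\sum_\alpha\varphi(\nu(\alpha))$, where $\varphi(u)=-u\log u$.

**Lemma A.2.** *The average over $i\le m$ of*

$$\mathbb E[S(\nu_i')-S(\nu_i)]+\mathbb E\langle\nu_i'-\nu_i,A_i\rangle+3\,\mathbb E\big[S(\mathbb E[\nu_i'|\mathcal F_i])-S(\mathbb E[\nu_i|\mathcal F_i])\big]\tag{4}$$

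*is at most $o(1)$.*

*Proof.* Replacing coordinates one at a time shows that the sum of (4) over $i\le m$ equals $\Phi(\xi')-\Phi(\xi^\circ)$. By Lemma A.1 and (3), it suffices to show $\Phi(\xi^\circ)\ge\Phi(\xi)-o(m)$.

The linear terms agree, and $H(\xi^\circ|Z)-H(\xi|Z)=mh_M-\sum_{j\le m}h_j\ge0$. This difference is also the expected divergence of the law of $\xi_{\le m}$ given $(\tilde X,Z,\xi_{>m})$ from $\bigotimes_{i\le m}\nu_i$.

Marton's inequality [16] couples any law with a product law on $m$ coordinates at expected Hamming distance at most $\sqrt{m\,\mathrm{KL}/2}$. By (3), this distance is $o(m)$. Fano's inequality then gives $|H(\xi^\circ)-H(\xi)|=o(m)$. ∎

### A.3 Likely letters have positive probability, and case (b)

**Lemma A.3.** *For each $\alpha\in\mathcal A$ and fixed $\eta\in(0,1/4)$,*

$$\limsup_n\ \mathbb E\big[e^{A_1(\alpha)}\mathbf 1\{\nu_1(\alpha)\le\eta\}\big]\le C\eta^c.$$

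*By symmetry, the same holds with $B_1$ in place of $A_1$.*

*Proof.* Let $\Omega_i=\{\nu_i(\alpha)\le\eta,\ e^{A_i(\alpha)}\ge\sqrt\eta\}$. Its probability $b$ does not depend on $i$. Take $\nu_i'=\nu_i+\eta\mathbf 1_{\Omega_i}(\delta_\alpha-\nu_i)$.

On $\Omega_i$, the mass at $\alpha$ rises by at least $\eta(1-\eta)$ and stays below $2\eta$. The other masses satisfy $\varphi((1-\eta)u)\ge(1-\eta)\varphi(u)$. So the entropy rises by at least $\eta\log(1/\eta)-C\eta$. Since $A_i\le0$, the linear term falls by at most $\frac\eta2\log(1/\eta)$.

For the third term, put $\beta=\mathbb P(\Omega_i|\mathcal F_i)$. Each entry $u$ of $\mathbb E[\nu_i|\mathcal F_i]$ either rises by at most $\eta\beta$ or falls by at most $\eta\min(u,\beta)$. We have $\varphi'\ge-1$ on $(0,1]$ and $\varphi'\le\log(2/u)$ on $[u/2,u]$. In either case, $\varphi$ therefore falls by at most $\eta\beta\log(2e/\beta)$. Jensen's inequality and Lemma A.2 give

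$$\eta b\Big(\tfrac12\log\tfrac1\eta-C-6K\log\tfrac{2e}{b}\Big)\le o(1).$$

Thus $\limsup b\le C\eta^{1/(12K)}$. The expectation in the statement is at most $b+\sqrt\eta$. ∎

**Proof of (2) in case (b).** Splitting according to whether $\nu_1(\alpha)\le\eta$,

$$\mathbb E\big[e^{A_1(\alpha)}(1-e^{B_1(\alpha)})\big]\le C\eta^c+o(1)+\eta^{-1}\mathbb E\big[1-e^{B_1(\xi_1)}\big].$$

The last expectation is at most $4L/n\to0$. Letting $\eta\to0$, the left side tends to zero. The same holds with $A$ and $B$ exchanged. Since $|u-u'|\le u(1-u')+u'(1-u)$ on $[0,1]^2$, we get $\mathbb E|e^{A_1(\alpha)}-e^{B_1(\alpha)}|\to0$ for every $\alpha$. One of $x_1^0,x_1^1$ is the fresh input $x_1'$, so (2) follows. ∎

### A.4 Short messages are uninformative

Assume (a) in this section and the next. An *odd statistic* is a fixed polynomial $\chi_i\in[-1,1]$ in the numbers $p(y|x_i^s,\theta)$, with $\theta$ ranging over the eight vectors in $Z$ and $OZ$, that changes sign when $Z$ and $OZ$ are exchanged. It satisfies $\mathbb E[\chi_i|\tilde X,\xi]=0$.

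**Lemma A.4.** *Let $\chi_i$ be an odd statistic, and let $U$ be a discrete random variable with $H(U)\log(2d)=o(n)$. Then*

$$\frac1n\sum_{i\le n}\mathbb E\big|\mathbb E[\chi_i|\tilde X,\xi,U]\big|\to0.$$

*Proof.* After a coordinatewise affine change, assume $\pi=\mathcal N(0,I)$. Write $q_D=\bigotimes_jq_j$ with $q_j=\mathcal N(\mu_j,\sigma_j^2)$, and put $c_j=\mathrm{KL}(q_j\|\mathcal N(0,1))$. Then $\mathbb E\sum_jc_j\le J=O(n)$. Fix $t\in(0,1)$. Choose $\Lambda\ge1$ with $\Lambda/\log(2d)\to\infty$ and $\Lambda H(U)=o(n)$.

*Step 1: a coupling that forgets $U$.* Let $z_j\in\mathbb R^4$ collect the $j$-th coordinates of the replicas. Let $f_j$ be its density with respect to $Q_j=q_j^{\otimes4}$, conditional on $(\tilde X,\xi,U,z_{<j})$. Put $k_j=\int f_j\log f_j\,dQ_j$. By the chain rule, $\mathbb E\sum_jk_j=I(U;Z|\xi)\le H(U)$. The inequality $u\log u-u+1\ge(u-1)^2/(2\max(u,1))$ gives

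$$\int\Big(\frac{(f_j-1)_+^2}{f_j}+(1-f_j)_+^2\Big)dQ_j\le2k_j.\tag{5}$$

Put $g_j=t+(1-t)(1-f_j)_+$ and $w_j=\int g_j\,dQ_j\ge t$. Independently over $j$, with probability

$$\tau_j=t+(1-t)\big(1-1/f_j(z_j)\big)_+$$

draw $\bar z_j$ from $g_jQ_j/w_j$. Otherwise set $\bar z_j=z_j$.

Given the past, $\tau_j$ has mean $w_j$, and $\bar z_j$ has law $\big((1-t)\min(f_j,1)+g_j\big)Q_j=Q_j$. Hence $\bar Z=(\bar z_j)_j$ has law $q_D^{\otimes4}$ given $(\tilde X,\xi,U)$.

*Step 2: the coupling reveals little about the data.* Let $\theta$ be any of the eight vectors in $Z$ and $OZ$, and let $\bar\theta$ be the corresponding vector for $\bar Z$. We claim that

$$I(\xi;\bar\theta\,|\,\theta)\le2tJ+o(n).\tag{6}$$

Call $j$ *heavy* if $c_j>\Lambda$. The expected number of heavy coordinates is $o(n)$. Let $W$ list the heavy indices together with the integers $\lceil\log\sigma_j\rceil$. The formula for $c_j$ gives $\sigma_j^2\le2+4c_j$ and $|\log\sigma_j|\le1+c_j$. Each entry of $W$ can thus be encoded with length

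$$C\big(\log2d+\log(2+c_j)\big)\le Cc_j\,\frac{\log2d+\log(2+\Lambda)}{\Lambda}.$$

It follows that $H(W)=o(n)$.

Consider the kernel that keeps coordinate $\theta[j]$ with probability $1-t$ and otherwise draws it from $r_j$, independently over $j$. Here $r_j=\mathcal N(\theta[j],e^{2\lceil\log\sigma_j\rceil})$ for heavy $j$, and $r_j=\mathcal N(0,1)$ for the rest. The kernel depends only on $(\theta,W)$. So $I(\xi;\bar\theta|\theta)$ is at most $H(W)$ plus the expected divergence of the law of $\bar\theta$ given $(\tilde X,\xi,U,Z)$ from this kernel.

Let $\rho_j$ be the law of $\bar\theta[j]$ given a redraw. Coordinate $j$ contributes at most

$$\frac{(\tau_j-t)^2}{t(1-t)}+\tau_j\,\mathrm{KL}(\rho_j\|q_j)+\tau_j\,\mathbb E_{\rho_j}\log\frac{q_j}{r_j}.$$

By data processing and $\mathrm{KL}\le\chi^2$, we have $w_j\mathrm{KL}(\rho_j\|q_j)\le\mathrm{Var}_{Q_j}(g_j)/w_j$. By (5), the first two terms together have mean at most $2k_j/t$ given the past.

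For heavy $j$, the last term has mean at most $1+\mathbb E(\bar\theta[j]-\theta[j])^2/(2\sigma_j^2)\le3$ given $(\tilde X,\xi)$, since both variables have law $q_j$.

For the other $j$, the function $\lambda=\log(q_j/r_j)$ has $q_j$-mean $c_j$ and second moment

$$c_j^2+\mu_j^2\sigma_j^2+\tfrac12(\sigma_j^2-1)^2\le c_j^2+2\max(\sigma_j^2,1)\,c_j\le13\Lambda c_j.$$

By Cauchy–Schwarz and (5), the last term then has mean, given the past, at most

$$tc_j+\sqrt{26\Lambda k_jc_j}\le2tc_j+7\Lambda k_j/t.$$

Summing over $j$ proves (6).

*Step 3: predictions barely change.* The triples $(\tilde X,\xi,\theta)$ and $(\tilde X,\xi,\bar\theta)$ have the same law. By (1) and (6), the law of $\xi$ given $(\tilde X,\theta,\bar\theta)$ has expected divergence at most $2tJ+o(n)$ from both $p_\theta$ and $p_{\bar\theta}$. Both are product laws, so superadditivity and Pinsker's inequality give

$$\frac1n\sum_{i,s,y}\mathbb E\big|p(y|x_i^s,\theta)-p(y|x_i^s,\bar\theta)\big|\le C\sqrt t+o(1).$$

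The statistic $\chi_i$ is Lipschitz in these numbers, and $\mathbb E[\chi_i(\bar Z)|\tilde X,\xi,U]=0$ by Step 1. Letting $t\to0$ completes the proof. ∎

### A.5 Proof of (2) in case (a)

Fix distinct letters $\alpha,\alpha'$ and consider the odd statistic

$$\chi_i=e^{A_i(\alpha)+B_i(\alpha')}-e^{B_i(\alpha)+A_i(\alpha')}.$$

Fix $\eta\in(0,1/4)$, let $\Omega_i=\{\nu_i(\alpha)>\eta,\ \nu_i(\alpha')>\eta\}$, and take

$$\nu_i'=\nu_i+\eta^2\chi_i\mathbf 1_{\Omega_i}(\delta_\alpha-\delta_{\alpha'}).$$

The integrability condition holds because $\nu_i'\le2\nu_i$. By Lemma A.3,

$$\mathbb E|\chi_i|\mathbf 1_{\Omega_i^c}\le C\eta^c+o(1).\tag{7}$$

*Step 1: $\max_{i\le m}\mathbb E|\mathbb E[\chi_i|\mathcal F_i]|\to0$.* Draw signs $b_1,\dots,b_n$ with means $\chi_1,\dots,\chi_n$, independently given all other variables. Apply Lemma A.4 with $U=b_{\le M}$. Its terms with index above $M$ are equal, so $H(b_{M+1}|\xi,b_{\le M})\to\log2$. Exchangeability and the chain rule give $H(b_{\le M}|\xi)\ge M\log2-o(M)$.

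Let $U_i$ consist of $\xi_j'$ for $j<i$ and $\xi_j^\circ$ for $i<j\le m$. Its entropy is at most $m\log2K=o(M)$. Therefore

$$\sum_{l\le M}H(b_l|\xi,U_i)\ge M\log2-o(M).$$

The terms with $l\in\{i\}\cup(m,M]$ are equal, since permuting these indices fixes $\mathcal G$ and the laws from which $U_i$ is drawn. Hence $H(b_i|\xi,U_i)\to\log2$, uniformly in $i$. The claim follows from Pinsker's inequality and $\mathcal F_i\subset\sigma(\tilde X,\xi,U_i)$.

*Step 2: $\mathbb E\chi_1^2\to0$.* Exchanging $Z$ and $OZ$ fixes $\nu_i$, swaps $A_i$ with $B_i$, and reverses the perturbation. Average the first two terms of (4) over this symmetry.

The first becomes half a second difference of $S$. The perturbed entries stay above $\eta/2$, so it is at least $-C\eta^3$. The second becomes

$$\tfrac{\eta^2}{2}\,\mathbb E\Big[\mathbf 1_{\Omega_i}\chi_i\big(A_i(\alpha)+B_i(\alpha')-B_i(\alpha)-A_i(\alpha')\big)\Big]\ge\tfrac{\eta^2}2\,\mathbb E[\mathbf 1_{\Omega_i}\chi_i^2],$$

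because $(u-v)(\log u-\log v)\ge(u-v)^2$ on $(0,1]^2$.

In the third term, two entries move by $\eta^2|\mathbb E[\chi_i\mathbf 1_{\Omega_i}|\mathcal F_i]|$. By Step 1 and (7), this has mean at most $C\eta^{2+c}+o(1)$. We have $|\varphi(u)-\varphi(v)|\le\varphi(|u-v|)$ when $|u-v|\le1/2$, and $\varphi$ is concave. So the third term is at least $-C\eta^{2+c}\log(1/\eta)-o(1)$.

Lemma A.2 and (7) now give $\limsup\mathbb E\chi_1^2\le C\eta+C\eta^c\log(1/\eta)$. Let $\eta\to0$.

*Step 3: from proportionality to equality.* Put

$$u=F_y(x_1',Z),\quad u'=F_y(x_1',OZ),\quad v=F_{y_1}(x_1,Z),\quad v'=F_{y_1}(x_1,OZ).$$

Step 2, applied to all pairs of letters, gives $\mathbb E|u'v-uv'|\to0$.

Let $U$ be a random sign with mean $v'-v$ given $(\tilde X,\xi,Z)$. The inputs $x_i'$ are i.i.d. and independent of $(D,Z,U)$. Thus

$$\mathbb E[(u'-u)(v'-v)]=\frac1n\sum_i\mathbb E\big[U\big(F_y(x_i',OZ)-F_y(x_i',Z)\big)\big].$$

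Each difference on the right is one of two odd statistics, selected by $s_i$. By Lemma A.4, the right side tends to zero.

Now multiply the identity $(u'-u)(v+v')=(u+u')(v'-v)+2(u'v-uv')$ by $(u'-u)/(u+u')$. This gives

$$\tfrac12(u'-u)^2v\le(u'-u)(v'-v)+2|u'v-uv'|.$$

So $\mathbb E[(u'-u)^2v]\to0$. Since $\mathbb E[-\log v]=4L/n=O(1)$, we conclude that $u'-u\to0$ in probability. This proves (2). ∎

### A.6 Dimension-free rigidity

Norms of functions in this section are Gaussian $L^2$ norms, and $\mathbb E_O$ is the Haar average over $\mathbb G$.

**Lemma A.5.** *For every $K$ and $\varepsilon>0$ there is $\delta>0$ with the following property in every dimension $d$. Let $f_1,\dots,f_K:\mathbb R^d\to[0,1]$ be measurable and sum to one, and put $F_y=f_y^{\otimes4}$. If $\sum_y\mathbb E_O\|F_y-F_y\circ O\|^2\le\delta$, then $\sum_y\mathrm{Var}f_y\le\varepsilon$.*

*Proof.* Suppose a sequence of examples has defect tending to zero and total variance above $\varepsilon$. Pass to a subsequence along which each mean $a_y=\mathbb Ef_y$ converges. Labels with limit zero have $\|f_y\|\to0$. Call the other labels *active*. Fix an active label and drop its index. Let $\Pi$ be the orthogonal projection onto $\mathbb G$-invariant functions, so that $\|F-\Pi F\|\to0$.

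*Step 1: high degrees are negligible.* Let $h$ be the part of $f$ of Hermite degree above $N$, viewed as a function of the first replica. Then $\langle F,h\rangle=a^3\|h\|^2$. Mehler's formula gives

$$\|\Pi h\|^2=\mathbb E_O\langle h,h\circ O\rangle\le\mathbb E_O|O_{11}|^N.$$

Therefore $a^3\|h\|^2\le\|F-\Pi F\|+(\mathbb E_O|O_{11}|^N)^{1/2}$. Since $|O_{11}|<1$ almost surely, it remains to show that each fixed positive degree of $f$ vanishes along a subsequence.

*Step 2: a functional equation.* For a standard Gaussian $g$, write $G(v)=\mathbb Ef(g+v)/a=\sum_rG_r(v)$, with $G_r$ homogeneous of degree $r$. Give polynomials the norm $\|\sum_\kappa c_\kappa v^\kappa\|^2=\sum_\kappa\kappa!\,c_\kappa^2$. The map $f\mapsto\mathbb Ef(g+\cdot)$ sends Hermite polynomials to monomials and is an isometry. In particular, $a\|G_r\|$ is the norm of the degree-$r$ part of $f$.

The matrix $O=\frac12\mathbf 1\mathbf 1^\top-I$ lies in $\mathbb G$, and $\|F-F\circ O\|\le2\|F-\Pi F\|\to0$. Apply the same transform to $F-F\circ O$ and restrict to the arguments $(v,0,0,0)$, which cannot increase the norm. It follows that every homogeneous part of

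$$G(v)-G(-v/2)\,G(v/2)^3$$

tends to zero in norm.

*Step 3: passing to the limit.* For homogeneous $P,Q$ of degrees $r,s$, Bombieri's inequalities [20] read, in this normalization,

$$\|P\|\|Q\|\le\|PQ\|\le\binom{r+s}{r}^{1/2}\|P\|\|Q\|.$$

Fix a nonprincipal ultrafilter. Let $\mathcal R_r$ be the space of norm-bounded sequences of homogeneous polynomials of degree $r$, modulo those whose norms tend to zero along the ultrafilter. The upper bound makes $\mathcal R=\bigoplus_r\mathcal R_r$ a commutative graded real algebra. The lower bound makes it an integral domain.

Each active label yields a series $G^y(t)=\sum_rG_r^yt^r\in\mathcal R[[t]]$ with constant term one. With $a_y$ now denoting the limiting means,

$$G^y(t)=G^y(-t/2)\,G^y(t/2)^3,\qquad\sum_{y\text{ active}}a_yG^y(t)=1.$$

Take formal logarithms in the first identity. The coefficient of $t^r$ in $\log G^y$ equals itself times $(3+(-1)^r)/2^r$, so it vanishes for $r\ge3$. Thus $G^y=\exp Q_y$, where $Q_y$ is a polynomial in $t$ with no constant term.

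Exponentials of distinct such polynomials are linearly independent over the fraction field of $\mathcal R$. To see this, take a shortest relation $\sum_jP_j(t)\exp Q_j(t)=0$ with nonzero polynomial coefficients. Divide by $\exp Q_1$ and differentiate $\deg P_1+1$ times. The first term disappears and all others survive, contradicting minimality.

Since every active $a_y$ is positive, the second identity forces every $Q_y$ to be zero. So each positive degree of each $f_y$ vanishes along the ultrafilter. Together with Step 1, this contradicts the lower bound on the variance. ∎

**Proof of Theorem 4.1.** Every element of $\mathbb G$ is a product of at most three reflections, each of which preserves the joint law. Hence (2) holds for all $O\in\mathbb G$. By bounded convergence,

$$\mathbb E\sum_y\mathbb E_O\big(F_y(x^*,Z)-F_y(x^*,OZ)\big)^2\to0.$$

Write $q_D=\mathcal N(\mu_D,\Sigma_D)$. Apply Lemma A.5 to $f_y(g)=p(y|x^*,\mu_D+\Sigma_D^{1/2}g)$, conditionally on $(D,x^*)$. Markov's inequality gives $\limsup\mathcal V\le\varepsilon$ for every $\varepsilon>0$. ∎

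## B. Proofs for Attainability and Half-Spaces

### B.1 Proof of Theorem 4.2

Replace each logit by $\max(T_y-\max_{y'}T_{y'},-\log n)$, which is a ReLU operation. Each class probability falls by at most a factor $1+K/n$, so $-\log P_T$ rises by at most $K$. Every class probability is now at least $1/(nK)$. Put $N=(nK)^n$, and let $B=O(n\log n)$ be the least integer with $2^B>N^2$.

**A hashed codebook.** For $1\le j<2^B$, let $\omega_j=A\,\mathrm{bits}(j)+b$ over $\mathbb F_2$, with $A$ and $b$ uniform. These seeds are uniform and pairwise independent.

Fix $D$. The ratios $R_j=p(Y|X,\omega_j)/P_T(Y|X)$ have mean one and lie in $[1/N,N]$. For $t\in[1/N,1]$, the count $Q_t=\#\{j:R_j\ge jt\}$ satisfies

$$\mathbb EQ_t=\mathbb E\lfloor R_1/t\rfloor\ge1/t-1,\qquad\mathbb EQ_t^2\le\mathbb EQ_t+(\mathbb EQ_t)^2.$$

The second moment method gives $\mathbb P(\max_jR_j/j<t)\le t$. For $t<1/N$, this probability is zero. Thus $\mathbb E[-\log\max_jR_j/j]\le1$. Averaging over $D$, some fixed $(A,b)$ satisfies

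$$\mathbb E\min_j\big[\log j-\log p(Y|X,\omega_j)\big]\le\mathbb E[-\log P_T(Y|X)]+1.$$

**Encoding the index in one weight.** For $2^l\le j<2^{l+1}$, let $I_j=l+2^{-l}[\,j-2^l,\ j-2^l+1)$. These intervals partition $[0,B)$.

Give one first-layer bias $z$ the prior $\mathcal N(0,B^2)$. For the least minimizing index $j$, centre its posterior in $I_j$, with standard deviation $2^{-l}/\kappa$ where $\kappa=8\sqrt{\log n}$. The KL cost is at most

$$\log j+\log(B\kappa)+\tfrac12\le\log j+2\log n+C_K.$$

With probability at least $1-n^{-2}$, the bias $z$ lies in the middle half of $I_j$.

On that event, $l$ and the first $l$ fractional binary digits of $z$ are determined by threshold comparisons with margin at least $2^{-B-2}$. Two ReLUs compute each comparison exactly, and later digits are masked. A ReLU network of polynomial size then computes $\mathrm{bits}(j)$, $\omega_j$ and the clipped logits $T(\omega_j,x)$. Off that event, the clipping bounds the loss by $n\log(nK)$, which contributes $O_K(1)$ in expectation.

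Embed this network in the given architecture using $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$. Give every other weight a prior centred at its intended value with variance $\varsigma^2$, and a posterior equal to that prior. These weights have no KL cost. The loss is bounded by $C\sum_i(1+|x_i|)$ times a polynomial in the absolute values of the weights. Dominated convergence as $\varsigma\to0$ completes the proof. ∎

### B.2 Proof of Theorem 6.1

**Part (i).** Let each coordinate of $\hat w$ be a normalized sum of $N$ signs read from $\omega$. By the $L^1$ Berry–Esseen theorem, it can be coupled with the corresponding coordinate of $w$ at expected distance $O(N^{-1/2})$. Take $N$ to be a large enough power of $n$. Then, with probability $1-O(n^{-2})$, the number $\hat w\cdot x$ has the sign of $w\cdot x$, has magnitude at least $n^{-3}$, and $|x|_\infty\le n$.

A polynomial-size ReLU network computes $\hat w\cdot x$ exactly when $|x|_\infty\le n$. Pass the result through a steep ramp that saturates at $\pm\min\{\log\frac{1-\rho}\rho,\log n\}$, and use it as the logit. The expected episode loss is at most $H(Y|X,w)+O(1)$. The variational inequality and data processing give

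$$\mathbb E[-\log P_T(Y|X)]\le I(\omega;Y|X)+H(Y|X,w)+O(1)\le H(Y|X)+O(1).$$

Next, split $w=w_\parallel+w_\perp$ along the $n$-dimensional span of the training inputs. By symmetry, $|w_\perp\cdot x^*|>|w_\parallel\cdot x^*|$ with probability $1/2$. On this event, $\mathrm{sign}(w\cdot x^*)$ is a fair coin given $(D,x^*,w_\parallel,\{\pm w_\perp\})$. The law of total variance gives $\mathcal V\ge(1-2\rho)^2/4$ for the exact posterior. The same observation shows that every predictor has error at least $1/4$.

**Part (ii).** We show that $L=o(n)$, using the extremality of half-spaces [21].

Consider any law of $y\in\{\pm1\}$ given $x$, with $f(x)=\mathbb E[y|x]$ and $c_f=\mathbb E[f(x)x]$. For $n$ i.i.d. examples, let $\hat c=\frac1n\sum_iy_ix_i$. Uniformly in $f$, for fixed $\varepsilon>0$ and large $n$,

$$\mathbb P\big(\big||\hat c|^2-|c_f|^2-2\big|>\varepsilon\big)\le Ce^{-c(\varepsilon)n}.\tag{8}$$

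Indeed, the vectors $v_i=y_ix_i-c_f$ are independent, centred and uniformly subgaussian, and

$$n^2|\hat c|^2=\sum_i|x_i|^2+n(n-1)|c_f|^2+2(n-1)\sum_i\langle c_f,v_i\rangle+\sum_{i\ne j}\langle v_i,v_j\rangle.$$

Chi-square and subgaussian tail bounds control the first and third terms. For the last, decoupling and Gaussian comparison [22, Ch. 6] give, for small $|\tau|$,

$$\mathbb E\exp\Big(\frac\tau n\sum_{i\ne j}\langle v_i,v_j\rangle\Big)\le\mathbb E\,e^{C\tau\langle g,g'\rangle}=(1-C^2\tau^2)^{-n},$$

where $g,g'$ are independent standard Gaussians in $\mathbb R^{2n}$. Chernoff's bound completes the proof of (8).

The actual law of $(D,\theta)$ has divergence $\Gamma=o(n)$ from the generative law. Events that are exponentially unlikely under the generative law therefore have actual probability $o(1)$. Apply (8) to the true task, for which $|c_f|^2=2/\pi$, and to $f_\theta=2p(1|\cdot,\theta)-1$. This shows that $|c_{f_\theta}|^2\to2/\pi$ in probability.

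Let $u_\theta=c_{f_\theta}/|c_{f_\theta}|$ and $g_\theta(x)=\mathrm{sign}(u_\theta\cdot x)$. Then

$$\sqrt{2/\pi}-|c_{f_\theta}|=\mathbb E_x\big[|u_\theta\cdot x|\,|f_\theta(x)-g_\theta(x)|\big].$$

Since $u_\theta\cdot x$ is standard normal, $\mathbb E_x|f_\theta-g_\theta|\to0$ in probability. By Hoeffding's inequality and the same transfer of rare events, $g_\theta$ misclassifies $o(n)$ training examples in expectation. Fano's inequality gives $H(Y|X,\theta)=o(n)$, and (1) yields $L\le H(Y|X,\theta)+\Gamma=o(n)$.

Theorem 4.1(b) now gives $\mathcal V\to0$. We have also shown that $\max_yp(y|x^*,\theta)\to1$ in probability. Hence

$$\mathbb E\max_y\hat p(y)\ge\mathbb E\max_yp(y|x^*,\theta)-\sqrt{\mathcal V}\to1.$$

By part (i), both $\hat p$ and a sampled network err with probability at least $1/4$. When the sampled network errs, it gives the true label the probability $\min_yp(y|x^*,\theta)$, which tends to zero in probability. Its expected log-loss therefore diverges. ∎
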